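\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\title{Free convolution of measures with P-recursive moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider probability measures whose moments are P-recursive, such as Mellin convolutions of beta distributions. We show that the free cumulants of such a measure are P-recursive if and only if its moment generating function is algebraic. The additive free convolution of two such measures, neither of them a point mass, has P-recursive moments if and only if both generating functions are algebraic. We also find all transcendental D-finite functions whose inverse is D-finite.
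\end{abstract}

\maketitle

\section{Introduction}

A sequence is \textit{P-recursive} if it satisfies a nontrivial linear recurrence with polynomial coefficients. Equivalently, its generating function is \textit{D-finite}, i.e.\ satisfies a nontrivial linear differential equation over $\CC(z)$ (see \cite{stanley}). Let $\mu$ be a probability measure on $\mathbb{R}$ with all moments $s_n(\mu)$ finite. We call $\mu$ \textit{holonomic} if the formal series $M_\mu(z)=\sum_{n\ge0}s_n(\mu)z^n$ is D-finite, and \textit{algebraic} if $M_\mu$ is algebraic over $\CC(z)$. Algebraic measures are holonomic. So are the normal and gamma laws and all Mellin convolutions of beta distributions.

M{\l}otkowski and Penson \cite{mp} described the measure $\mu_0$ with moments $\binom{3n}{n}\frac{1}{n+1}$, which comes from counting 2-plane trees, in two ways:
\begin{equation}\label{source}
\mu_0=\mathrm{Beta}(1/3,1/6)\circ\mathrm{Beta}(2/3,4/3)\circ\delta_{27/4}=\mu_1\boxplus\mu_2 .
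\end{equation}
Here $\circ$ is the Mellin convolution and $\boxplus$ is the additive free convolution. For $n\ge1$ the moments of $\mu_1$ are the little Schr\"oder numbers and those of $\mu_2$ are halves of the Catalan numbers, so all three measures are holonomic. The free cumulants $2^{n-1}+\binom{2n}{n}2^{-n-1}$ of $\mu_0$ are P-recursive too. Now $\circ$ preserves P-recursiveness of moments, while $\boxplus$ preserves P-recursiveness of free cumulants. Our aim is to find out how far the coincidence seen in (\ref{source}) can extend.

The beta factorization was carried over to $k$-plane trees in \cite{clm}, and the free factorization to trees associated with fat hooks in \cite{bc}. Related $R$-transforms were computed in \cite{mpfuss}. All these examples are algebraic. Rao and Edelman \cite{raoedelman} showed that algebraic measures are closed under $\boxplus$ and have P-recursive moments and free cumulants. In the opposite direction we know only of individual cases. For instance, Klazar \cite{klazar} proved that the numbers of connected matchings, which are the free cumulants of the normal law, are not P-recursive.

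We prove the converses of the two statements of Rao and Edelman. A holonomic measure with P-recursive free cumulants must be algebraic (Theorem~\ref{thmcumulants}). If $\nu_1$, $\nu_2$ and $\nu_1\boxplus\nu_2$ are holonomic, and neither summand is a point mass, then all three are algebraic (Theorem~\ref{thmconvolution}). Thus a Mellin convolution of beta distributions which is not algebraic has no decomposition like (\ref{source}) into two nondegenerate holonomic summands. On the way we find all transcendental D-finite functions with D-finite compositional inverse (Theorem~\ref{thminverse}). For the reciprocal, the corresponding question was answered by Harris and Sibuya \cite{harrissibuya}, see also \cite{singer}.

The method goes back to Ax \cite{ax} and Rosenlicht \cite{rosenlicht}. The use of the connection form in Section~3 is adapted from the Ax--Schanuel theorem of Bl\'azquez-Sanz, Casale, Freitag and Nagloo \cite[Theorem~A]{bcfn}. That theorem assumes a sparse Galois group, which excludes tori, so we prove what we need directly.

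First we collect the tools from differential algebra. Then we show that the Galois groups which occur in our problem are commutative, and apply this to inverse functions and to free convolution. The last section contains examples, among them the moments $\binom{3n}{n}\frac{c}{n+c}$.

\section{The differential forms}

Let $\cU$ be an algebraically closed field with a derivation $\partial$, whose field of constants is $\CC$. Whenever necessary we enlarge $\cU$ so that it contains a fundamental matrix of a given linear differential system. A Picard--Vessiot extension followed by algebraic closure does this without adding constants.

For $x\in\cU\setminus\CC$ put $\partial_x=(\partial x)^{-1}\partial$, and let $k_x$ be the algebraic closure of $\CC(x)$ in $\cU$. We say that $f\in\cU$ is \textit{holonomic in} $x$ if the derivatives $\partial_x^nf$, $n\ge0$, span a finite dimensional space over $k_x$, or equivalently over $\CC(x)$. Such elements form a ring which contains $k_x$ and depends only on $k_x$.

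We will use the following facts from \cite[Chapter~1]{vdps}. Suppose that $\partial_xY=AY$, with $Y\in \mathrm{GL}_n(\cU)$ and $A\in \mathrm{M}_n(k_x)$. Then $K=k_x(Y)$ is a Picard--Vessiot extension of $k_x$. Its Galois group $G\subseteq\mathrm{GL}_n(\CC)$ acts by $Y\mapsto Yg$, and is connected because $k_x$ is algebraically closed.

\begin{itemize}
\item[(G1)] The transcendence degree of $K$ over $k_x$ is $\dim G$. Each $X$ in the Lie algebra of $G$ acts on $K$ as a $k_x$-linear derivation $\delta_X$, with $\delta_XY=YX$.
\item[(G2)] If $G$ is commutative, then $K=k_x(\eta_1,\ldots,\eta_r)$, where the $\eta_j$ are algebraically independent over $k_x$, and each of them is either \textit{additive}, $\partial_x\eta_j\in k_x$, or \textit{multiplicative}, $\partial_x\eta_j/\eta_j\in k_x$. Every element of $K$ which is holonomic in $x$ is a polynomial over $k_x$ in the $\eta_j$ and the inverses of the multiplicative $\eta_j$.
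\end{itemize}
Indeed, in (G2) the group is a product of copies of $\mathbb{G}_a$ and $\mathbb{G}_m$. The holonomic elements of $K$ form the Picard--Vessiot ring, which by the torsor theorem is $G$-isomorphic to $k_x\otimes\CC[G]$, and the $\eta_j$ correspond to the coordinates on $G$.

Let $\Omega$ be the $\cU$-vector space of K\"ahler differentials of $\cU$ over $\CC$. For a subfield $E\supseteq\CC$, an element $f$ is algebraic over $E$ if and only if $df\in\cU\,dE$. The contraction and the Lie derivative along $\partial$ are given by
\[
\iota(g\,df)=g\,\partial f,\qquad \cL(g\,df)=(\partial g)\,df+g\,d(\partial f).
\]
Consider the complex vector space
\[
\cI=\{\omega\in\Omega:\ \iota\omega=0,\ \cL\omega=0\}.
\]
By Cartan's formula $\cL=\iota d+d\iota$, it contains all closed forms with $\iota\omega=0$. The Lie derivative of $\omega$ along $a\partial$ is $a\cL\omega+(\iota\omega)\,da$, so $\cI$ is also annihilated by the Lie derivative $\cL_x$ along any $\partial_x$. Put
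\[
D_xf=df-(\partial_xf)\,dx .
\]
Then $D_x:\cU\to\Omega$ is a derivation with kernel $k_x$, and
\begin{equation}\label{commute}
\iota D_xf=0,\qquad \cL_xD_xf=D_x\partial_xf .
\end{equation}

\begin{proposition}[Ax, Rosenlicht]\label{axros}
{\rm(a)} Elements of $\cI$ which are linearly independent over $\CC$ are linearly independent over $\cU$.

{\rm(b)} Let $E\supseteq\CC$ be a subfield of $\cU$, let $c_1,\ldots,c_p\in\CC$ be linearly independent over $\QQ$, and let $v\in\cU$, $u_l\in\cU^*$. If $dv+\sum_lc_l\,du_l/u_l\in\cU\,dE$, then $v$ and all $u_l$ are algebraic over $E$.
\end{proposition}

\begin{proof}
For (a), take a shortest linear relation over $\cU$, with one coefficient equal to $1$. Applying $\cL$ gives a shorter relation, so all the coefficients are constant. Part (b) is Proposition~4 in \cite{rosenlicht}.
\end{proof}

By (a), every linear functional on $\cI$ extends $\cU$-linearly to the span $\cU\cI$. Moreover, for subspaces $\cJ,\cJ'\subseteq\cI$ we have $\cU\cJ\cap\cI=\cJ$ and $\cU\cJ\cap\cU\cJ'=\cU(\cJ\cap\cJ')$.

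Now let $x_1,\ldots,x_m\in\cU$ be algebraically independent over $\CC$. We write $k_i,\partial_i,D_i,\cL_i$ for $k_{x_i},\partial_{x_i},D_{x_i},\cL_{x_i}$. Let $F$ be the algebraic closure of $\CC(x_1,\ldots,x_m)$ in $\cU$, and let $\theta_i$ be the partial derivatives on $F$. Thus $\theta_ix_j=0$ for $j\ne i$, whereas $\partial_ix_j\neq0$. The ring generated by the fields $k_i$ is their tensor product $k_1\otimes\cdots\otimes k_m$ over $\CC$.

\begin{proposition}\label{separation}
Suppose that $c_1,\ldots,c_p\in\CC$ are linearly independent over $\QQ$ and
\begin{equation}\label{separated}
dv+\sum_lc_l\frac{du_l}{u_l}=\sum_ia_i\,dx_i,\qquad a_i\in k_i .
\end{equation}
Then $v=\sum_iv_i$ and $u_l=\prod_iu_{il}$ for some $v_i,u_{il}\in k_i$.
\end{proposition}

\begin{proof}
By Proposition~\ref{axros}(b) we have $v,u_l\in F$. Represent $v,u_l,a_i$ by algebraic functions of $m$ variables, holomorphic near a generic point of $\CC^m$. Let $v_i,u_{il}$ be the restrictions of $v,u_l$ to the line through this point parallel to the $i$th axis. These are algebraic functions of $x_i$, and since $F$ is algebraically closed we may regard them as elements of $k_i$. Restricting (\ref{separated}) to the line gives $a_i\,dx_i=dv_i+\sum_lc_l\,du_{il}/u_{il}$. Subtract these identities from (\ref{separated}) and use Proposition~\ref{axros}(b) with $E=\CC$. We find that $v-\sum_iv_i$ and $u_l/\prod_iu_{il}$ are constants, which can be absorbed in $v_1$ and $u_{1l}$.
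\end{proof}

\section{The Galois group}

Let $m\ge2$. We call $(x_1,\ldots,x_m;f)$ a \textit{circuit} if these $m+1$ elements of $\cU$ are algebraically dependent over $\CC$, any $m$ of them are independent, and $f$ is holonomic in each $x_i$. In this section we fix a circuit and study the fields
\[
L_i=k_i(f,\partial_if,\partial_i^2f,\ldots).
\]
We have $df=\sum_ip_i\,dx_i$ with all $p_i\ne0$, and hence $\partial f=\sum_ip_i\,\partial x_i$. These two equalities give
\begin{equation}\label{relation}
\sum_iq_i\,D_if=0,\qquad\text{where } q_i=p_i\,\partial x_i\ne0 .
\end{equation}

\begin{proposition}\label{commutative}
Each $L_i$ is a Picard--Vessiot extension of $k_i$ with commutative Galois group.
\end{proposition}

\begin{proof}
Take a linear equation for $f$ over $(k_i,\partial_i)$, and let $Y_i$ be the Wronskian matrix of a basis of its solutions, so that $\partial_iY_i=A_iY_i$. Then $L_i\subseteq K_i:=k_i(Y_i)$. Let $G_i$ be the Galois group of $K_i$ and $\fg_i$ its Lie algebra, with a basis $(X_{ia})_a$. By (G1) the derivations $\delta_{X_{ia}}$ form a basis of the $k_i$-linear derivations of $K_i$. Therefore there are forms $\omega_{ia}\in\Omega$ such that
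\begin{equation}\label{expansion}
D_iu=\sum_a(\delta_{X_{ia}}u)\,\omega_{ia},\qquad u\in K_i .
\end{equation}
For fixed $i$ they are linearly independent, because $D_iK_i$ spans a space of dimension $\dim G_i$. Applying (\ref{expansion}) to $Y_i$ we get
\[
\omega_i:=Y_i^{-1}D_iY_i=\sum_aX_{ia}\,\omega_{ia}.
\]
By (\ref{commute}) we have $\iota\omega_i=0$ and $\cL_i\omega_i=-Y_i^{-1}A_iD_iY_i+Y_i^{-1}D_i(A_iY_i)=0$. Hence $\omega_{ia}\in\cI$.

Form the block diagonal matrices $Y=\bigoplus Y_i$ and $\omega=\bigoplus\omega_i$, and let $A_i$, $\fg_i$, $G_i$ act in the $i$th block. Then
\begin{equation}\label{connection}
dY=\sum_iA_iY\,dx_i+Y\omega ,
\end{equation}
and applying $d$ gives $d\omega=-\omega\wedge\omega$. Put
\[
\fh=\{\lambda(\omega):\ \lambda \text{ a linear functional on }\cI\}\subseteq\fg_1\oplus\cdots\oplus\fg_m .
\]
This space projects onto each $\fg_i$. Write $\omega=\sum_bZ_b\beta_b$, with constant matrices $Z_b$ and linearly independent $\beta_b\in\cI$. The $Z_b$ span $\fh$, and
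\[
\sum_bZ_b\,d\beta_b=-\sum_{b<c}[Z_b,Z_c]\,\beta_b\wedge\beta_c .
\]
The forms $\beta_b\wedge\beta_c$, $b<c$, are independent by Proposition~\ref{axros}(a), so $\fh$ is a Lie algebra. We will show that $G_1$ normalizes it.

Let $V=Y(\cU\fh)Y^{-1}$. For a $\CC$-linear derivation $\theta$ of $\cU$, formula (\ref{connection}) gives $\theta Y=\sum_i(\theta x_i)A_iY+YZ$ with $Z\in\cU\fh$. Consequently
\begin{equation}\label{stable}
\theta S-\sum_i(\theta x_i)[A_i,S]\in V\qquad\text{for all }S\in V .
\end{equation}
If $\theta$ vanishes on $F$, then $\theta V\subseteq V$. Then $\theta$ kills the reduced echelon basis of $V$, since it sends each basis vector to an element of $V$ with all pivot entries zero. As this holds for every such $\theta$, the basis has entries in $F$. Let $V_F$ be its $F$-span. By (\ref{stable}), applied to any extension of $\theta_1$ to $\cU$, the space $V_F$ is stable under $S\mapsto\theta_1S-[A_1,S]$.

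The ring $B=F\otimes_{k_1}K_1$ is a domain, because $k_1$ is algebraically closed. Its fraction field $\widehat K$ carries the derivation $\widehat\theta=\theta_1\otimes1+1\otimes\partial_1$, and $G_1$ acts on it through the second factor. The field $\widehat K$ is algebraic over the purely transcendental extension of $1\otimes K_1$ generated by the constants $x_2\otimes1,\ldots,x_m\otimes1$. Hence the constants of $\widehat K$ are algebraic over $\CC(x_2,\ldots,x_m)$. They lie in $F$, and so they are fixed by $G_1$.

Let $\widehat Y=(1\otimes Y_1)\oplus I\oplus\cdots\oplus I$. The space $\widehat V=\widehat Y^{-1}(\widehat KV_F)\widehat Y$ is stable under $\widehat\theta$, so its reduced echelon basis has constant entries. Thus $\widehat V$ is preserved by the Galois action of $G_1$. On the other hand, the action of $g\in G_1$ takes $\widehat V$ to $g^{-1}\widehat Vg$. It follows that $\widehat KV_F$ is stable under conjugation by $\widehat Yg\widehat Y^{-1}$. This says that the $F$-linear equations defining $V_F$ are satisfied by the conjugates of all $S\in V_F$, which is a system of identities in $B$. The multiplication homomorphism $B\to\cU$ sends $\widehat Yg\widehat Y^{-1}$ to $YgY^{-1}$. Therefore $V$ is stable under conjugation by $YgY^{-1}$, that is, $g\fh g^{-1}=\fh$.

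We conclude that $[\fg_1,\fg_1]=[\fg_1,\fh]\subseteq\fh$. For $X\in[\fg_1,\fg_1]$ choose $\lambda$ with $\lambda(\omega)=X\oplus0\oplus\cdots\oplus0$, and apply it to (\ref{relation}). By (\ref{expansion}) we get $\delta_Xf=0$. So the commutator subgroup of $G_1$, which is connected with Lie algebra $[\fg_1,\fg_1]$, fixes $f$ and hence $L_1$. The Galois correspondence gives the assertion for $i=1$, and the other indices are treated alike.
\end{proof}

Now (G2) applies to $L_i$. For an element $\eta$ which is declared additive or multiplicative, put respectively
\[
\tau(\eta)=d\eta\qquad\text{or}\qquad\tau(\eta)=d\eta/\eta .
\]
To each generator $\eta$ of $L_i$ we attach the form $D_i\eta$ or $D_i\eta/\eta$, according to its type. It equals $\tau(\eta)-a\,dx_i$ with $a\in k_i$, so it is closed and belongs to $\cI$. These forms are a basis of a complex space $\cI_i$, which is nonzero because $f\notin k_i$. For $u\in L_i$, the form $D_iu$ is their linear combination with coefficients in $L_i$.

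Note that $\cI_i$ is the smallest subspace $\cJ\subseteq\cI$ for which $D_if\in\cU\cJ$. Indeed, $\cU\cJ$ is stable under $\cL_i$, so by (\ref{commute}) it contains $D_iL_i$ as soon as it contains $D_if$. In particular $\cI_i$ depends only on $x_i$ and $f$, and (\ref{relation}) yields
\begin{equation}\label{inclusion}
\cI_i\subseteq\sum_{j\ne i}\cI_j .
\end{equation}
Finally, put
\[
\cA=\Big\{\sum_ia_i\,dx_i:\ a_i\in k_i,\ \sum_ia_i\,\partial x_i=0\Big\}.
\]
These forms are closed, so $\cA\subseteq\cI$, and $\dim\cA\le m-1$ by Proposition~\ref{axros}(a).

\begin{proposition}\label{structure}
{\rm(a)} Suppose that $\sum_{j\in J}\gamma_j=0$, where $\gamma_j\in\cI_j$, and that $\gamma_i\ne0$ for a given $i\in J$. Then $\cA$ contains a form $\sum_{j\in J}a_j\,dx_j$ with $a_i\ne0$. In particular every $dx_i$ occurs in some element of $\cA$.

{\rm(b)} Suppose that $\dim\cA=m-1$. Then $\cI_i\subseteq\cA$ for all $i$. Every additive generator of $L_i$ is a sum, and every multiplicative generator is a product, of elements of $k_1,\ldots,k_m$. Moreover $f\in k_1\otimes\cdots\otimes k_m$.
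\end{proposition}

\begin{proof}
(a) Expand the $\gamma_j$ in the bases above. Let $c_1,\ldots,c_p$ be a $\mathbb{Z}$-basis of the group generated by the coefficients which correspond to multiplicative generators. Then
\[
\gamma_j=D_jh_j+\sum_lc_l\frac{D_jy_{jl}}{y_{jl}},\qquad \partial_jh_j\in k_j,\quad \frac{\partial_jy_{jl}}{y_{jl}}\in k_j .
\]
The elements $v=\sum_jh_j$ and $u_l=\prod_jy_{jl}$ satisfy the assumption of Proposition~\ref{separation} for the variables $x_j$, $j\in J$. Subtracting from $h_j$, and dividing $y_{jl}$ by, suitable elements of $k_j$, we can arrange that $\sum_jh_j=0$ and $\prod_jy_{jl}=1$. The displayed relations remain true. Now the forms
\[
\sum_{j\in J}(\partial_jh_j)\,dx_j,\qquad\sum_{j\in J}\frac{\partial_jy_{jl}}{y_{jl}}\,dx_j
\]
belong to $\cA$. Since $\gamma_i\ne0$, one of $h_i,y_{il}$ is not constant, so $dx_i$ occurs in one of these forms. The last assertion follows from (\ref{inclusion}).

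(b) The vector $(\partial x_1,\ldots,\partial x_m)$ solves a homogeneous linear system of rank $m-1$ over $F$, so the ratios of its entries lie in $F$. Hence $F$ is stable under $\partial_i$, and $L_i\subseteq F$. The kernel of $\iota$ on $\cU\,dF$ is $\cU\cA$, so $\cI_i\subseteq\cU\cA\cap\cI=\cA$. For a generator $\eta$ of $L_i$ we obtain $\tau(\eta)\in\sum_jk_j\,dx_j$, and Proposition~\ref{separation} gives the required form of $\eta$. The assertion on $f$ follows from (G2).
\end{proof}

\section{The inverse function}

Here we describe the circuits with $m=2$. For $\xi_i\in k_i$ we put $\cO_i=\CC[\xi_i]$ if $\xi_i$ is declared additive, and $\cO_i=\CC[\xi_i,\xi_i^{-1}]$ if it is declared multiplicative.

\begin{proposition}\label{two}
Let $(x_1,x_2;f)$ be a circuit. There are $\xi_i\in k_i\setminus\CC$, each declared additive or multiplicative, and $c\in\CC^*$, such that
\[
\cI_1=\cI_2=\CC\big(\tau(\xi_1)-c\,\tau(\xi_2)\big),\qquad f\in\cO_1\otimes\cO_2 .
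\]
The $\xi_i$ are not both additive, and if both are multiplicative then $c\notin\QQ$. If $f=x_1+x_2$, then $x_1\in\cO_1$ and $x_2\in\cO_2$.
\end{proposition}

\begin{proof}
By Proposition~\ref{structure} we have $\dim\cA=1$ and $\cI_1=\cI_2=\cA$. So $L_1$ has a single generator. After subtracting, or dividing by, an element of $k_1$, it becomes an element $\xi_2\in k_2$. In the same way $L_2=k_2(\xi_1)$ with $\xi_1\in k_1$. The line $\cA$ is spanned by $\tau(\xi_1)-a_2\,dx_2$ and also by $\tau(\xi_2)-a_1\,dx_1$, for some $a_i\in k_i$. Hence $a_2\,dx_2=c\,\tau(\xi_2)$ with $c\in\CC^*$. By (G2),
\[
f\in(k_1\otimes\cO_2)\cap(\cO_1\otimes k_2)=\cO_1\otimes\cO_2 .
\]
We also have
\begin{equation}\label{flow}
\iota\tau(\xi_1)=c\,\iota\tau(\xi_2).
\end{equation}
If both $\xi_i$ were additive, then $\xi_1-c\xi_2$ would be constant. If both were multiplicative and $c=p/q$, then $\xi_1^q\xi_2^{-p}$ would be constant. Either conclusion contradicts the independence of $x_1,x_2$.

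Finally, if $f=x_1+x_2$, apply to the second tensor factor a linear functional on $k_2$ which sends $1$ to $1$ and $x_2$ to $0$. This gives $x_1\in\cO_1$, and similarly $x_2\in\cO_2$.
\end{proof}

\begin{theorem}\label{thminverse}
Let $\varphi$ be a transcendental univalent function on a disc. Both $\varphi$ and its inverse are D-finite if and only if
\[
\varphi\big(P(s)\big)=Q(s)
\]
on some nonempty open set, where each of $P,Q$ is a nonconstant polynomial in $s$ or a nonconstant Laurent polynomial in $e^{\alpha s}$. The number $\alpha\in\CC^*$ may be different for $P$ and for $Q$.
\end{theorem}

\begin{proof}
Suppose that $z=P(s)$ and $\varphi(z)=Q(s)$. Then $s$ or $e^{\alpha s}$ is an algebraic function of $z$, and in both cases so is $ds/dz$. Hence $s$ and all $e^{\beta s}$ are D-finite functions of $z$, and so is $\varphi$. The same argument applies to the inverse.

Conversely, let $\cU$ contain the meromorphic functions on the disc, with $\partial=d/dz$. Then $(z,\varphi;z+\varphi)$ is a circuit, so $z\in\cO_1$ and $\varphi\in\cO_2$. On a smaller disc $\xi_1,\xi_2$ are holomorphic functions. We take as a local coordinate $s=\xi_2$ or $s=\log\xi_2$, according to the type of $\xi_2$. By (\ref{flow}), $\xi_1=cs+C$ or $\xi_1=Ce^{cs}$ for a constant $C$.
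\end{proof}

Typical examples are $e^z$, $z^{\alpha}$ and $\sin(\alpha\arcsin z)$, with irrational $\alpha$. The next observation will exclude such functions from free probability. Let $\cP$ be the algebraically closed field of formal Puiseux series in a variable $w$. From now on $\cU\supseteq\cP$ and $\partial$ extends $d/dw$. An element of $\cP$ has a \textit{pole} if its order is negative.

\begin{proposition}\label{nopoles}
If $x_1,x_2\in\cP$ in Proposition~\ref{two}, then no element of $\cO_1$ or $\cO_2$ has a pole.
\end{proposition}

\begin{proof}
We have $\xi_i\in k_i\subseteq\cP$. For nonzero $\xi\in\cP$, the series $\partial\xi$ has no term $w^{-1}$, while $\partial\xi/\xi$ is $(\operatorname{ord}\xi)\,w^{-1}$ plus terms with exponents greater than $-1$.

If both $\xi_i$ are multiplicative, then (\ref{flow}) gives $\operatorname{ord}\xi_1=c\operatorname{ord}\xi_2$. Since $c\notin\QQ$, both orders are zero. Otherwise we may assume that $\xi_1$ is additive and $\xi_2$ is multiplicative, so that $\partial\xi_1=c\,\partial\xi_2/\xi_2$. Comparing the terms with exponents at most $-1$, we get $\operatorname{ord}\xi_2=0$ and $\operatorname{ord}\xi_1\ge0$.
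\end{proof}

\section{The free convolution}

All measures in this section are probability measures on $\mathbb{R}$ with all moments finite. Their supports may be unbounded, and all series are formal. The \textit{free cumulants} of $\mu$ are the coefficients of the series $R_\mu$ determined by
\[
1+R_\mu\big(zM_\mu(z)\big)=M_\mu(z).
\]
The first two are the mean and the variance. The only property of $\boxplus$ that we need is the identity $R_{\nu_1\boxplus\nu_2}=R_{\nu_1}+R_{\nu_2}$, see \cite{ns,benaych}. Put
\[
x_\mu=\frac{1+R_\mu(w)}{w}\in\cP .
\]
This series has a pole, and $1/x_\mu$ is the compositional inverse of $zM_\mu(z)$. Therefore:
\begin{itemize}
\item $\mu$ is holonomic if and only if $w$ is holonomic in $x_\mu$;
\item the free cumulants of $\mu$ are P-recursive if and only if $x_\mu$ is holonomic in $w$;
\item $\mu$ is algebraic if and only if $x_\mu\in k_w$.
\end{itemize}

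\begin{theorem}\label{thmcumulants}
The moments and the free cumulants of $\mu$ are both P-recursive if and only if $\mu$ is algebraic.
\end{theorem}

\begin{proof}
If $x_\mu\in k_w$, then each of $x_\mu,w$ is holonomic in the other. Conversely, suppose that each is holonomic in the other and $x_\mu\notin k_w$. Then $(x_\mu,w;x_\mu+w)$ is a circuit, so $x_\mu\in\cO_1$ by Proposition~\ref{two}. This contradicts Proposition~\ref{nopoles}.
\end{proof}

For the convolution we need two auxiliary facts.

\begin{proposition}\label{sumoftwo}
Let $x_1,x_2\in\cP\setminus\CC$. Assume that $w$ is holonomic in $x_1$ and in $x_2$, that $x_1$ has a pole, and that $x_1+x_2\in k_w\setminus\CC$. Then $x_1,x_2\in k_w$.
\end{proposition}

\begin{proof}
Otherwise neither $x_i$ lies in $k_w$, and $(x_1,x_2;w)$ is a circuit. By Proposition~\ref{two} we can write $w=\sum_ja_jb_j$, with $a_j\in\cO_1$ and linearly independent $b_j\in\cO_2$. Since $w$ is algebraic over $\CC(x_1+x_2)$, we have $\theta_1w=\theta_2w$, that is,
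\[
\sum_j(\theta_1a_j)\,b_j=\sum_ja_j\,(\theta_2b_j).
\]
Applying linear functionals on $k_2$ dual to the $b_j$, we see that the complex span $W$ of the $a_j$ is stable under $\theta_1=d/dx_1$. The equation $a'=\lambda a$ with $\lambda\ne0$ has no nonzero algebraic solution. So $\theta_1$ is nilpotent on $W$, and $W$ consists of polynomials in $x_1$. One of them is nonconstant, because $w\notin k_2$, and $W$ contains all its derivatives. Hence $x_1\in W\subseteq\cO_1$, contrary to Proposition~\ref{nopoles}.
\end{proof}

A character $t_1^pt_2^q$ of the torus $(\CC^*)^2$ is \textit{primitive} if $p,q$ are coprime.

\begin{proposition}\label{torus}
Let $\xi_1,\xi_2,\xi_3$ be primitive characters of $(\CC^*)^2$, any two of them multiplicatively independent. Let $f$ be a nonzero Laurent polynomial such that
\[
1/f=r_1(\xi_1)+r_2(\xi_2)+r_3(\xi_3)
\]
with rational functions $r_i$. Then $f\in\CC(\xi_i)$ for some $i$.
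\end{proposition}

\begin{proof}
The curves $\xi_i=a$, $a\in\CC^*$, are irreducible, and two of them with different $i$ meet in a nonempty finite set. The zero divisor of $f$ consists of the curves $\xi_i=a$ for which $a$ is a pole of $r_i$, with the order of the pole as multiplicity.

Suppose that $r_1$ has a pole of order $e$ at $a\in\CC^*$. Then $h=f/(\xi_1-a)^e$ is a Laurent polynomial. From $1/h=(\xi_1-a)^e\sum_ir_i(\xi_i)$ we see that $h$ is a nonzero constant on the curve $\xi_1=a$. If $r_j$, $j\ne1$, had a pole $b\in\CC^*$, then $h$ would vanish on the curve $\xi_j=b$, which meets $\xi_1=a$. So at most one $r_i$ has poles in $\CC^*$.

We may thus assume that $r_2,r_3$ are Laurent polynomials. Complete $\xi_1$ to a basis $\xi_1,\zeta$ of the character group. From the zero divisor we get $f=p(\xi_1)\zeta^{-n}$, with a Laurent polynomial $p$. If $n=0$, we are done. If $n\ne0$, then $1/p(\xi_1)$ is the coefficient of $\zeta^n$ in $r_2(\xi_2)+r_3(\xi_3)$. So $1/p$ is a Laurent polynomial, and $p$ is a monomial. Then $1/f$ is a single term of $r_2(\xi_2)+r_3(\xi_3)$, hence a constant multiple of a power of $\xi_2$ or of $\xi_3$.
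\end{proof}

\begin{theorem}\label{thmconvolution}
Let $\nu_1,\nu_2$ be holonomic measures, neither of which is a point mass. Then $\nu_1\boxplus\nu_2$ is holonomic if and only if both $\nu_1$ and $\nu_2$ are algebraic. In this case $\nu_1\boxplus\nu_2$ is algebraic as well.
\end{theorem}

\begin{proof}
Put $x_1=x_{\nu_1}$, $x_2=x_{\nu_2}$, $x_3=-x_{\nu_1\boxplus\nu_2}$ and $k_i=k_{x_i}$. Then
\begin{equation}\label{three}
x_1+x_2+x_3=1/w .
\end{equation}
If $x_1,x_2\in k_w$, then $x_3\in k_w$. This proves the sufficiency and the last assertion.

Now assume that $w$ is holonomic in all three $x_i$. Each $x_i$ has a pole. No sum of two of them is constant: $x_1+x_2$ has a pole, and the other two sums are $-R_{\nu_1}(w)/w$ and $-R_{\nu_2}(w)/w$, where both variances are positive. If one $x_i$ lies in $k_w$, then so do the other two, by Proposition~\ref{sumoftwo}. We therefore suppose that no $x_i$ lies in $k_w$, and obtain a contradiction in each of three cases.

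\smallskip
\textit{Case 1: two of the $x_i$ are algebraically dependent.} Call them $x_i,x_j$, and let $x_l$ be the third. Then $y=x_i+x_j$ is a nonconstant element of $k_i$. So $k_y=k_i$, and $w$ is holonomic in $y$. Since $x_l+y=1/w$, Proposition~\ref{sumoftwo} gives $x_l\in k_w$, a contradiction.

\smallskip
\textit{Case 2: any two of the $x_i$ are independent, but all three are dependent.} Then $(x_i,x_j;w)$ is a circuit whenever $i\ne j$. By Proposition~\ref{two} we have $\cI_1=\cI_2=\cI_3=\CC\gamma$ for a single form $\gamma$, and each of the three pairs provides an expression for $\gamma$. To compare these expressions, note that $\cU^*/\CC^*$ is a vector space over $\QQ$, and that the map
\[
\cU/\CC\ \oplus\ \big(\CC\otimes_{\QQ}\cU^*/\CC^*\big)\to\Omega,\qquad (v,\,c\otimes u)\mapsto dv+c\,\frac{du}{u},
\]
is injective by Proposition~\ref{axros}(b). Let $(v,T)$ be the preimage of $\gamma$.

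If $v$ is not constant, then each of the three expressions has exactly one additive term, so $v$ lies in one of the fields of each pair $k_i,k_j$. Then $v$ lies in two of the fields, which is impossible because $k_i\cap k_j=\CC$. So all three expressions have only multiplicative terms. In each of them the ratio of the two coefficients is irrational. Hence $T$ has rank two, and it determines the plane in $\cU^*/\CC^*$ spanned by the two elements in the expression.

Take $\xi_1,\xi_2$ from the pair $x_1,x_2$, so that $w$ is a Laurent polynomial in $\xi_1,\xi_2$. The expression coming from $x_1,x_3$ shows that $k_3$ contains a nonconstant monomial $\xi_3=\xi_1^p\xi_2^q$. We may take $p,q$ coprime, as $k_3$ is algebraically closed, and $pq\ne0$, as $k_3\cap k_1=k_3\cap k_2=\CC$. The field $\CC(\xi_1,\xi_2)$ is purely transcendental over $\CC(\xi_i)$ for $i=1,2,3$. So the minimal polynomial of $x_i$ over $\CC(\xi_i)$ stays irreducible over $\CC(\xi_1,\xi_2)$. Taking in (\ref{three}) the normalized trace down to $\CC(\xi_1,\xi_2)$, we get
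\[
1/w=r_1(\xi_1)+r_2(\xi_2)+r_3(\xi_3)
\]
with rational $r_i$. By Proposition~\ref{torus} we have $w\in k_i$ for some $i$. So $x_i\in k_w$, a contradiction.

\smallskip
\textit{Case 3: $x_1,x_2,x_3$ are independent.} Then $(x_1,x_2,x_3;w)$ is a circuit. The ring $k_1\otimes k_2\otimes k_3$ is integral over $\CC(x_1)\otimes\CC(x_2)\otimes\CC(x_3)$. The latter is a localization of a polynomial ring, so it is integrally closed, and it does not contain $w=1/(x_1+x_2+x_3)$. Hence $w\notin k_1\otimes k_2\otimes k_3$. By Proposition~\ref{structure}, the space $\cA$ is one-dimensional and all three $dx_i$ occur in its generator. Part (a) of that proposition, with $J=\{i,j\}$, now shows that
\[
\cI_i\cap\cI_j=0\qquad\text{for }i\ne j .
\]

For $u\in L_i$ we have
\begin{equation}\label{change}
D_wx_i=-\frac{D_iw}{\partial_iw},\qquad D_wu=D_iu+(\partial_iu)\,D_wx_i .
\end{equation}
So $D_wu$ lies in $\cU\cI_i$, and its coefficients in any basis of $\cI_i$ belong to $L_i$. Write $D_wx_1=\sum_au_a\beta_a$, where $(\beta_a)$ is a basis of $\cI_1$ and $u_a\in L_1$. By (\ref{inclusion}), $\beta_a=\beta_a'+\beta_a''$ with $\beta_a'\in\cI_2$ and $\beta_a''\in\cI_3$. The $\beta_a'$ are independent, because $\cI_1\cap\cI_3=0$. From (\ref{three}) we have $\sum_iD_wx_i=0$, and since $\cU\cI_2\cap\cU\cI_3=0$ we get
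\[
D_wx_2=-\sum_au_a\beta_a' .
\]
Thus $u_a\in L_1\cap L_2$. By (\ref{change}), $D_wu_a\in\cU\cI_1\cap\cU\cI_2=0$, which means that $u_a\in k_w$.

Choose a nonzero operator $\Lambda\in\CC(w)[\partial]$ which annihilates all $u_a$. By (\ref{commute}),
\[
D_w(\Lambda x_1)=\sum_a(\Lambda u_a)\,\beta_a=0 .
\]
So $\Lambda x_1\in k_w$, and $x_1$ is holonomic in $w$. By Theorem~\ref{thmcumulants} we have $x_1\in k_w$, which is the last contradiction.
\end{proof}

The same holds for convolution powers. Let $\mu$ be holonomic, and let $t>0$, $t\ne1$, be such that the measure $\mu^{\boxplus t}$ with $R$-transform $tR_\mu$ exists. Then $x_{\mu^{\boxplus t}}-tx_\mu=(1-t)/w$. By Proposition~\ref{sumoftwo}, $\mu^{\boxplus t}$ is holonomic if and only if $\mu$ is algebraic.

\section{The examples}

For a Mellin convolution of beta distributions the series $M_\mu$ is hypergeometric. Whether such a series is algebraic is decided by the interlacing criterion of Christol and Beukers--Heckman, in the general form given by F\"urnsinn and Yurkevich \cite{fy}. By Theorem~\ref{thmcumulants}, the same criterion decides whether the free cumulants are P-recursive. We treat directly one family passing through $\mu_0$. For $c>0$ put
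\[
\rho_c=\mathrm{Beta}(1/3,1/6)\circ\mathrm{Beta}(2/3,1/3)\circ\mathrm{Beta}(c,1)\circ\delta_{27/4}.
\]
Its moments are $\binom{3n}{n}\frac{c}{n+c}$. So $\rho_1=\mu_0$, and $\rho_{1/2}$ is the Fuss--Catalan distribution of order $3$.

\begin{proposition}
The free cumulants of $\rho_c$ are P-recursive if and only if $2c$ is an integer. If $2c$ is not an integer and $\rho_c=\nu_1\boxplus\nu_2$ with holonomic $\nu_1,\nu_2$, then $\nu_1$ or $\nu_2$ is a point mass.
\end{proposition}

\begin{proof}
By Theorems~\ref{thmcumulants} and~\ref{thmconvolution}, we only have to show that $\rho_c$ is algebraic exactly when $2c$ is an integer. Substitute $z=u(1-u)^2$. Lagrange inversion gives $\sum_n\binom{3n}{n}z^n=1/(1-3u)$. Since $zM_{\rho_c}'+cM_{\rho_c}=c\sum_n\binom{3n}{n}z^n$, the series $H(u)=M_{\rho_c}(z)$ satisfies
\begin{equation}\label{ode}
u(1-u)H'+c(1-3u)H=c .
\end{equation}
Hence its coefficients are
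\[
h_n=\prod_{j=0}^{n-1}\frac{3c+j}{c+1+j}\sim\frac{\Gamma(c+1)}{\Gamma(3c)}\,n^{2c-1}.
\]
If $2c$ is an integer, then $h_n$ is a polynomial in $n$, so $H$ is rational and $\rho_c$ is algebraic.

Suppose that $2c$ is not an integer and $H$ is algebraic. The normalized trace of $H$ down to $\CC(u)$ is a rational solution of (\ref{ode}). A nonzero Laurent series solving the homogeneous equation would have order $-c$, which is not an integer. So $H$ itself is rational, and by (\ref{ode}) its only finite pole can be $u=1$. Then $h_n$ is a polynomial in $n$ for large $n$, contrary to the asymptotics.
\end{proof}

The normal law is holonomic, and it is not algebraic because its moment series diverges. Theorem~\ref{thmcumulants} thus contains the result of Klazar quoted in the introduction. Theorem~\ref{thmconvolution} shows that the free convolution of the normal and the semicircle law, which is the limiting spectral distribution of random Markov matrices \cite{bdj}, does not have P-recursive moments.

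We end with two examples which limit possible extensions. First, in Theorem~\ref{thmcumulants} the $R$-transform cannot be replaced by the $S$-transform, defined by $M_\mu\big(zS_\mu(z)/(1+z)\big)=1+z$. For $\mu=\mathrm{Beta}(a,1-a)$, $0<a<1$, we have
\[
M_\mu(z)=(1-z)^{-a},\qquad S_\mu(z)=\frac{1+z}{z}\left(1-(1+z)^{-1/a}\right).
\]
Both series are D-finite, but for irrational $a$ they are transcendental.

Second, in Theorem~\ref{thmconvolution} it is not enough that the convolution and one of the summands be holonomic. The normal law is freely selfdecomposable \cite{hst}, so its free L\'evy measure has on $(0,\infty)$ a density $k(x)/x$ with $k$ nonincreasing. Here $k\ne0$, because the law is symmetric and not semicircular. This L\'evy measure therefore dominates $\varepsilon\sqrt{x(\varepsilon-x)}\,dx$ on $(0,\varepsilon)$ for small $\varepsilon>0$. Let $\nu_1$ be the compound free Poisson law whose free cumulants are the moments of the latter measure. Then $\nu_1$ is algebraic, and splitting the L\'evy measure writes the normal law as $\nu_1\boxplus\nu_2$. The summand $\nu_2$ is not algebraic, and by Theorem~\ref{thmconvolution} it is not even holonomic.

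\end{document}
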